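\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Ln}{\operatorname{Ln}}
\newcommand{\vol}{\operatorname{vol}}

\title{Choose a Sign: A Staircase of Ranks\\ in Deep Galerkin-Type Attention}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The approximation theory of the Galerkin Transformer treats the $d$ columns of a latent representation as a basis of a trial space. We ask how many of these basis functions survive a deep stack of Galerkin-type attention layers under the initialization $\eta U+\delta I$ proposed with the model. For attention-only stacks with small $\eta$ and root-mean-square normalization, the answer is a staircase in $\beta=-d\delta^3/\eta^4$. If $U$ is orthogonal, then away from the thresholds exactly $\lceil(1-1/d)^2\beta\rceil$ singular values, clipped to $[1,d]$, remain comparable at all depths. The others become exponentially smaller, and we compute all Lyapunov exponents to leading order. For Gaussian and Xavier matrices, the thresholds are located up to relative errors $O(1/d)$ and $O(d^{-1/2})$. The results hold at a fixed step size and infinite depth, uniformly in the sequence length. A nonnegative diagonal leaves one basis function, whereas a sufficiently negative one gives a discrete inf-sup bound that is uniform in depth. If the normalization also subtracts the mean, the lower half of the staircase persists and the upper half is lost.
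\end{abstract}

\section{Introduction}

An operator learner for partial differential equations should behave consistently as its grid is refined. The Galerkin Transformer of Cao \cite{cao} approaches this goal by reading each column of a latent matrix $\y\in\R^{n\times d}$ as a function sampled at $n$ grid points. With the softmax removed and the keys and values normalized, an attention layer resembles a Petrov--Galerkin projection onto the span of these functions.

The supporting C\'ea-type lemma \cite[Theorem 4.3]{cao} assumes that $\y$ has full column rank. Its Ladyzhenskaya--Babu\v{s}ka--Brezzi (LBB) constant is obtained from a smallest singular value \cite[Lemma D.6]{cao}. Both statements concern one layer. In a network, $\y$ is produced by the preceding layers, and these decide whether its columns still form a usable basis. The same work initializes the projection matrices by $\eta U+\delta I$, with $U$ random and $\delta>0$ small. This leads to our question:
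\begin{quote}
\emph{At this initialization, how many basis functions does a deep stack of Galerkin-type attention layers keep?}
\end{quote}
One might expect the answer to be either one or all. We show that every intermediate number occurs. Up to rounding, the surviving fraction of the width is about $-\delta^3/\eta^4$, clipped to $[0,1]$.

\paragraph{Main contributions.}
\begin{itemize}
\item \textbf{A staircase of ranks.} We prove a cascade of $d-1$ transitions on the scale $|\delta|\sim\eta^{4/3}$. For orthogonal initialization, the thresholds and the Lyapunov spectrum are explicit and independent of the input (Theorems \ref{thm:stairs} and \ref{thm:spectrum}).
\item \textbf{An LBB condition at every depth.} We determine when the inf-sup constant is bounded below in probability, uniformly in depth and sequence length. The choice $\delta=-\eta$ achieves this. For Gaussian weights, $\delta=\eta$ gives collapse to rank one (Theorem \ref{thm:wedge} and Corollary \ref{cor:lbb}).
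\item \textbf{The effect of centering.} For Gaussian weights, subtracting the mean inside the normalization limits the surviving dimension to $\lceil d/2\rceil$, unless the input is itself centered (Theorem \ref{thm:center}).
\end{itemize}

\section{Related Works}

\paragraph{Rank collapse.}
Collapse to rank one in softmax attention is studied in \cite{dong,noci22}, and the shaped attention of \cite{noci23} controls it in a joint limit of depth and width. With deterministic weights, the limiting geometry depends on the value matrix \cite{glpr}, and suitably chosen weights admit equilibria of any rank \cite{wu}. Token dynamics for linear attention are studied in \cite{li}. Normalization across samples can prevent collapse in random fully connected networks \cite{daneshmand}, whereas the normalization here acts on each position separately. A negative diagonal in the value path was proposed on empirical grounds in \cite{trockman}.

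\paragraph{Attention with fresh random weights.}
The closest works also consider attention-only stacks with root-mean-square normalization. Fedorov et al.\ \cite{fedorov} derive a diffusion limit. For two tokens, they prove sharp transitions between coincident and antipodal limits, including one for a model that mixes an identity drift with noise. Both limits have rank one, as do those in \cite{engel}. Koubbi, Geshkovski and Rigollet \cite{koubbi} prove homogenization on finite time horizons and analyze collapse in several regimes. We treat the discrete network at infinite depth with arbitrarily many tokens. We know of no earlier random attention model in which every intermediate rank is proved to be a globally attracting phase.

\paragraph{Ideas from other fields.}
The evenly spaced Lyapunov spectrum of isotropic linear flows is classical \cite{newman}. Competition between common noise and repulsive coupling is known for phase oscillators \cite{pimenova}, which is analogous to our case $d=2$. Our potential $D_d$ is, up to sign and regularization, the objective behind Tyler's estimator and Forster's transform \cite{tyler,forster}. Comparing the drifts of partial sums is familiar from rank-based diffusions \cite{pal}, and we convert drift bounds to moment bounds as in \cite{hajek}. The new step is the elimination of the state-dependent noise intensity, which produces thresholds that do not depend on the input.

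\section{Galerkin-type attention at initialization}
\label{sec:model}

Feature vectors are rows, $\hat z=z/|z|$, and $d\ge2$. Except in Theorem \ref{thm:center}, $\Ln(z)=\sqrt d\,\hat z$ is applied row by row. We consider
\begin{equation}\label{eq:model}
\y_{\ell+1}=\y_\ell+\frac1n\,\y_\ell W_\ell^Q\,\Ln(\y_\ell W_\ell^K)^\top\Ln(\y_\ell W_\ell^V),
\qquad W_\ell^\diamond=\eta U_\ell^\diamond+\delta I,
\end{equation}
where $\eta>0$ and the $U_\ell^\diamond$ are independent, with one of the laws in Table \ref{tab}. Put
\[
\beta=-d\,\delta^3/\eta^4 .
\]

\begin{table}[h]
\centering
\caption{Laws and constants. Here $g_d=\E|\xi|$ for $\xi\sim\mathcal N(0,I_d/d)$, so that $1-\frac1{2d}<g_d^2<1$. For (X) we always assume $d\ge d_0$. The constants $d_0$ and $C_0$ are absolute.}
\label{tab}
\begin{tabular}{llccc}
\toprule
& Law of $U$ & $\theta_-$ & $\theta_+$ & $\beta_*$\\
\midrule
(O) & Haar orthogonal & $(1-1/d)^{-2}$ & $(1-1/d)^{-2}$ & $\infty$\\
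(G) & i.i.d.\ $\mathcal N(0,1/d)$ & $g_d^2$ & $g_d^{-2}$ & $\infty$\\
(X) & i.i.d.\ uniform on $[-\sqrt{3/d},\sqrt{3/d}]$ & $1-C_0d^{-1/2}$ & $1+C_0d^{-1/2}$ & $d^2/C_0$\\
\bottomrule
\end{tabular}
\end{table}

Write $y_i$ for the rows of $\y_\ell$, and $t=\delta/\eta$. Then \eqref{eq:model} reads
\begin{equation}\label{eq:A}
\y_{\ell+1}=\y_\ell(I+A),\quad A=\eta d\,(U^Q+tI)N,\quad
N=\frac1n\sum_i\hat k_i^\top\hat v_i,
\end{equation}
with $k_i=y_i(U^K+tI)$ and $v_i=y_i(U^V+tI)$. For small $\eta$ and $|t|\le1$, the matrix $I+A$ is almost surely invertible. Hence the column space $\Q_h$ never changes, and the issue is the conditioning of its basis. Let $s_1(\ell)\ge\dots\ge s_d(\ell)$ be the singular values of $\y_\ell/\sqrt n$, and let $\|f\|_h^2=n^{-1}\sum_if_i^2$.

\begin{assumption}\label{asp}
For some $\epsilon,\rho\in(0,1)$, the input $\y_0$ has no zero row, satisfies $s_d\ge\rho s_1$, and
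\[
\#\{i:|f_i|<\rho\|f\|_h\}\le\epsilon n\qquad\text{for every }f\in\Q_h .
\]
\end{assumption}

This is a small-ball condition in the sense of \cite{mendelson}. We will need $\epsilon$ to be small, but $\rho$ is arbitrary. By compactness, the assumption holds for some $\rho$ whenever $n\ge d/\epsilon$ and every $d$ rows are linearly independent. For fixed linearly independent analytic functions on a closed cube with no common zero, one $\rho$ works on all sufficiently fine uniform grids.

\section{The surviving trial space}

We use the following two properties, for constants $\alpha,c,C>0$:
\begin{align*}
(\mathrm S_j):\quad&\sup_{\ell\ge0}\ \E\big[(s_1(\ell)/s_j(\ell))^\alpha\big]\le C,\\
(\mathrm C_j):\quad&\limsup_{\ell\to\infty}\frac1{\eta^2\ell}\log\frac{s_{j+1}(\ell)}{s_1(\ell)}\le-c\quad\text{almost surely}.
\end{align*}
They say that at least $j$, respectively at most $j$, directions survive. With $s_{d+1}=0$, both $(\mathrm S_1)$ and $(\mathrm C_d)$ are automatic. The \emph{effective dimension is $r$} if $(\mathrm S_r)$ and $(\mathrm C_r)$ both hold. All proofs are in Appendix \ref{app}.

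\subsection{The critical scaling}

\begin{theorem}[staircase of ranks]\label{thm:stairs}
Fix $d$, a law in Table \ref{tab}, and $\beta\in\R$. There are $\eta_0,\epsilon_0,\alpha,c>0$ such that the following holds for $\eta\le\eta_0$, $\delta=-(\beta/d)^{1/3}\eta^{4/3}$, and every input satisfying Assumption \ref{asp} with $\epsilon\le\epsilon_0$.
\begin{itemize}
\item[(i)] If $\beta>\theta_+(j-1)$, then $(\mathrm S_j)$ holds, with $C$ depending only on $d$, the law, $\beta$ and $\rho$.
\item[(ii)] If $-\beta_*<\beta<\theta_-j$, then $(\mathrm C_j)$ holds.
\end{itemize}
In each part, the constants are locally uniform in $\beta$ on the stated range.
\end{theorem}

Thus the effective dimension is $r$ on the interval $\theta_+(r-1)<\beta<\theta_-r$. For (O), consecutive intervals share an endpoint. For (G), every interval is nonempty, since $g_d^4>1-1/d$. For (X) and $0\le\beta\le d$, the lower and upper bounds on the number of surviving directions are both $\beta(1+O(d^{-1/2}))+O(1)$.

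\begin{theorem}[Lyapunov spectrum]\label{thm:spectrum}
In Theorem \ref{thm:stairs}, take the law (O), and suppose that $b=(1-1/d)^2\beta\notin\{1,\dots,d-1\}$. The effective dimension is
\[
r=\min\{d,\max\{1,\lceil b\rceil\}\}.
\]
Let $\bar\pi=1$ if $r=1$, and $\bar\pi=2b/\big(r(2b-r+1)\big)$ otherwise. Almost surely, every limit point of $(\eta^2\ell)^{-1}\log s_k(\ell)$ lies within $C_{d,\beta}(\eta^{1/6}+\epsilon)$ of
\[
\lambda_k=\begin{cases}\bar\pi\,(d/2-1-b),&k\le r,\\ \bar\pi\,(d/2-k),&k>r.\end{cases}
\]
\end{theorem}

\paragraph{Interpretation of the staircase.}
The normalization removes the size of $W^K$ and $W^V$. Each normalized key or value then has a mean of order $\delta/\eta$. The mean of $A$ is therefore of order $\delta^3/\eta^2$ and its variance is of order $\eta^2$, which explains the exponent $4/3$.

The noise pulls the singular values apart. A negative diagonal damps only those directions that the rows currently occupy. For (O), the noise intensity is the mean squared cosine $\pi$ between rows, which is itself random. However, $\pi$ also governs the damping of the row lengths. Once the rows lie near a $k$-dimensional subspace, the logarithm of the $k$-volume divided by the $k$-th power of a typical row length has drift
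\[
c_k\pi-b,\qquad c_k=bk-\tbinom k2 .
\]
Dividing by $c_k$ and comparing different $k$ eliminates $\pi$. For $b>0$, the surviving dimension is the one that maximizes $c_k$.

\subsection{A diagonal comparable to the noise}

The ablation study in \cite{cao} uses $\delta=\eta$, for which $|\beta|\to\infty$ as $\eta\to0$.

\begin{theorem}[the sign of the diagonal]\label{thm:wedge}
Fix $d$ and the law. There are $\eta_0,\epsilon_0,\beta_0,\alpha,c>0$ such that the following holds for $|\delta|\le\eta\le\eta_0$ under Assumption \ref{asp}.
\begin{itemize}
\item[(i)] If $\beta\ge\beta_0$ and $\epsilon\le\epsilon_0$, then $(\mathrm S_d)$ holds, with $C$ depending only on $d$, the law and $\rho$. This includes $\delta=-\eta$.
\item[(ii)] For (O) and (G), if $\delta\ge0$ and $\epsilon\le\epsilon_0/(1+|\beta|)$, then $(\mathrm C_1)$ holds.
\end{itemize}
\end{theorem}

With $Q=\y_\ell W^Q_\ell$, $V=\y_\ell W_\ell^V$ and the norm $\|\cdot\|_h$, the LBB constant of \cite[Lemma D.6]{cao} is
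\[
\mathfrak c_\ell=\frac{\sigma_{\min}(Q^\top V)}{\|Q\|\,\|V\|}.
\]
It depends on the bases as well as on their spans.

\begin{corollary}[LBB constant and best approximation]\label{cor:lbb}
Consider the setting of Theorem \ref{thm:stairs} or \ref{thm:wedge}.
\begin{itemize}
\item[(i)] Assume $|\delta|<\eta$ in case (O). Under $(\mathrm S_d)$, $\Pr(\mathfrak c_\ell<x)\to0$ as $x\to0$, uniformly in $\ell$, $n$ and the inputs with a given $\rho$. Under $(\mathrm C_{d-1})$, $\mathfrak c_\ell\to0$ exponentially, almost surely.
\item[(ii)] Suppose that the effective dimension is $r<d$. Almost surely, the span of the $r$ leading left singular vectors of $\y_\ell$ converges exponentially to a random $r$-dimensional space $\Q_\infty\subset\Q_h$. For every $f\in\R^n$ and all column vectors $z_\ell$ with $s_1(\ell)|z_\ell|\le e^{o(\ell)}$,
\[
\liminf_{\ell\to\infty}\|f-\y_\ell z_\ell\|_h\ge\min_{q\in\Q_\infty}\|f-q\|_h,
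\]
and some such sequence attains equality.
\end{itemize}
\end{corollary}

So a linear readout that approximates better than $\Q_\infty$ does needs weights exponentially large in the depth, relative to the scale of $\y_\ell$.

\subsection{Normalization with centering}

Standard layer normalization, which \cite{cao} uses, first subtracts the mean of each row. Let $u=d^{-1/2}(1,\dots,1)$ and $P=I-u^\top u$.

\begin{theorem}[half of the staircase]\label{thm:center}
Let $\Ln(z)=\sqrt d\,zP/|zP|$, let $d\ge4$, and take the law (G). Put $\theta_-=g_{d-1}^2$ and $\theta_+=g_{d-1}^{-2}$. Fix $\beta$, and let $\eta$ and the $\epsilon$ of Assumption \ref{asp} be small in terms of $d$ and $\beta$.
\begin{itemize}
\item[(i)] Suppose $\beta<\theta_-(d-3)/2$. If $\beta>\theta_+(j-1)$, then $\log(s_1/s_j)=o(\ell)$ almost surely. If $\beta<\theta_-j$, then $(\mathrm C_j)$ holds.
\item[(ii)] If $\y_0u^\top\ne0$, then $(\mathrm C_{\lceil d/2\rceil})$ holds, whatever the value of $\beta$.
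\item[(iii)] If $\y_0u^\top=0$, then, without any assumption on $\eta$ or on the rank, the recursion restricted to $u^\perp$ is exactly the uncentered model of width $d-1$ with the same $\beta$.
\end{itemize}
\end{theorem}

\section{Conclusion}

The two scalars in the initialization of Galerkin-type attention select the dimension of the trial space that a deep stack can use. A negative diagonal, together with an uncentered normalization or a centered input, keeps the whole basis well conditioned.

The analysis has three limitations. (i) It treats one head, without feed-forward blocks, re-inserted coordinates or a regularizing constant in $\Ln$. (ii) The constants $\eta_0$ and $\epsilon_0$ depend on the width and are not computed, and the thresholds themselves are not treated. (iii) It concerns large depth at initialization, so it makes no claim about the accuracy of the trained four- and six-layer models in \cite{cao}.

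\appendix
\section{Proofs of the Main Results}\label{app}

Section \ref{app:over} introduces the potentials and lists the estimates that they satisfy. The theorems are derived from these estimates in Sections \ref{app:stairs}--\ref{app:center}, and the estimates are proved in Section \ref{app:aux}.

\subsection{Notations and overview}\label{app:over}

For matrices, $|\cdot|$ and $\langle\cdot,\cdot\rangle$ are the Frobenius norm and inner product, and $\|\cdot\|$ is the operator norm. Constants depend only on $d$ and the law, and also on $\beta$ in statements where $\beta$ is fixed. A subscript $\rho$ allows further dependence on $\rho$ and $\epsilon$. No constant depends on $n$, $\ell$ or $\eta$.

For unit vectors $e,e'$, define
\[
\gamma(e)=(1-\tfrac1d)\,\E|eU|^{-1},\qquad
\kappa(e,e')=\E\frac{eU\cdot e'U}{|eU||e'U|}.
\]
Let $\gamma_-$ and $\gamma_+$ be the infimum and supremum of $\gamma$, and let $\nu=\gamma_+^2/\gamma_-^2-1$. For the current state, put
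\begin{gather*}
S=\frac1n\sum_i\hat y_i^\top\hat y_i,\qquad
\Sigma=\frac1n\sum_i\gamma(\hat y_i)^2\hat y_i^\top\hat y_i,\\
T=\tr\Sigma,\qquad p=\tr(S\Sigma),\qquad
v=\frac1{n^2}\sum_{i,j}\kappa(\hat y_i,\hat y_j)^2 .
\end{gather*}
Since $\tr S=1$, we have $|S|^2\ge1/d$. Lemma \ref{lem:moments} gives
\begin{equation}\label{eq:theta}
c\le p,v,T\le C,\qquad\theta_-p\le v\le\theta_+p,\qquad
|\beta|\nu^2<2\theta_-\ \text{ if }|\beta|<\beta_* .
\end{equation}

Fix $\mathbf x\in\R^{n\times d}$ with column space $\Q_h$ and $\mathbf x^\top\mathbf x=nI$, and write $\y_\ell=\mathbf xG_\ell$. Then $G_{\ell+1}=G_\ell(I+A)$, and $G_\ell$ has singular values $s_k(\ell)$. For a $k$-dimensional subspace $E\subset\R^d$, let $\vol(G|_E)$ be the volume expansion of $e\mapsto eG$ on $E$. Let $\Pi_E$ be the orthogonal projector onto the \emph{image} $EG$. With $dE$ the uniform probability measure on such subspaces, define
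\begin{gather*}
w_k=\int\log\vol(G|_E)\,dE,\qquad
\psi=\frac1{2n}\sum_i\log\big(|y_i|^2+\tau^2|G|^2\big),\qquad D_k=w_k-k\psi,\\
T_k=\int\tr(\Sigma\Pi_E)\,dE,\qquad\zeta_k=\int\tr\big(S(I-\Pi_E)\big)\,dE,
\end{gather*}
where $\tau^2=\epsilon\rho^2/d$. Clearly $0\le T-T_k\le\gamma_+^2\zeta_k$. By Lemma \ref{lem:geom},
\begin{equation}\label{eq:geom}
D_k=\sum_{i\le k}\log\frac{s_i}{s_1}+O_\rho(1),\qquad
\zeta_k\le\epsilon+\omega\Big(\frac{s_{k+1}}{\rho s_1}\Big),
\end{equation}
where $\omega(x)\to0$ as $x\to0$. In particular $D_k\le C_\rho$.

The drift of a function $X$ of the state is
\[
\cL X=\eta^{-2}\,\E[X(\y_{\ell+1})-X(\y_\ell)\mid\y_\ell].
\]
For fixed $\beta$, Lemma \ref{lem:drift} gives, up to errors $O(\eta^{1/6}+\epsilon)$,
\begin{align}
\cL w_k&=-\beta T_k+\tfrac v2k(d-k-1),\qquad\cL\psi=-\beta p+\tfrac v2(d-2),\label{eq:Lw}\\
\cL D_k&=\beta(kp-T_k)-\tbinom k2v.\label{eq:LD}
\end{align}
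We write $\lesssim$ for an inequality that holds up to such an additive error. Lemma \ref{lem:prob} converts drift inequalities into bounds at all depths.

\subsection{Proof of Theorems \ref{thm:stairs} and \ref{thm:spectrum}}\label{app:stairs}

\begin{proof}[Proof of Theorem \ref{thm:stairs}]
Assumption \ref{asp} remains true if $\epsilon$ is increased, so we may take $\epsilon=\epsilon_0$.

(i) Let $j\ge2$, and put $c_k=\beta k-\theta_+\binom k2$. Since $c_{k+1}-c_k=\beta-\theta_+k$, we have $0<c_1<\dots<c_j$. By \eqref{eq:LD}, for $k\le j$ and up to the stated error,
\[
\cL\frac{D_k}{c_k}=p+(\theta_+p-v)\frac{\binom k2}{c_k}-\frac{\beta T_k}{c_k}.
\]
Here $\theta_+p-v\ge0$, and $\binom k2/c_k=(k-1)/(2\beta-\theta_+(k-1))$ increases with $k$. For $k<j$, the function $X_k=D_k/c_k-D_{k+1}/c_{k+1}$ therefore satisfies
\begin{equation}\label{eq:X}
\cL X_k\lesssim-\beta T\Big(\frac1{c_k}-\frac1{c_{k+1}}\Big)+C\zeta_k .
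\end{equation}
By \eqref{eq:geom}, $X_k\le C\log(s_1/s_{k+1})+C_\rho$. Hence there is $R_\rho$ such that $\zeta_k\le2\epsilon$ on $\{X_k\ge R_\rho\}$. For small $\eta_0,\epsilon_0$, it follows that $\cL X_k\le-c$ on this set. Initially $X_k\le C_\rho$, so Lemma \ref{lem:prob}(b) bounds an exponential moment of $X_k$ uniformly in $\ell$. Finally,
\[
\sum_{k<j}X_k=\frac{D_1}{c_1}-\frac{D_j}{c_j}\ge\frac1{c_j}\log\frac{s_1}{s_j}-C_\rho,
\]
and H\"older's inequality gives $(\mathrm S_j)$.

(ii) It suffices to take the least $j\ge1$ with $\beta<\theta_-j$, and to assume $j<d$. We prove $(\mathrm C_{k-1})$ for $k=d,d-1,\dots,j+1$ in turn. By $(\mathrm C_k)$ and \eqref{eq:geom}, almost surely $\zeta_k\le2\epsilon$ for all large $\ell$. We claim that there is $\lambda\in[0,1)$ such that
\begin{equation}\label{eq:Y}
Y=D_k-\lambda D_j\quad\text{satisfies}\quad\cL Y\lesssim-c+C\zeta_k .
\end{equation}
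Given this, Lemma \ref{lem:prob}(a) yields $\limsup Y/(\eta^2\ell)\le-c/2$. Since $(k-1)\log(s_k/s_1)\le Y+C_\rho$, this is $(\mathrm C_{k-1})$.

Suppose first that $\beta>0$. Now put $c_i=\beta i-\theta_-\binom i2$. Minimality of $j$ gives $c_j>0$, and $\beta<\theta_-j$ gives $c_k<c_j$. Take $\lambda=\max(c_k,0)/c_j$. Then
\[
\cL Y\lesssim p(c_k-\lambda c_j)-(v-\theta_-p)\Big[\tbinom k2-\lambda\tbinom j2\Big]-\beta(T_k-\lambda T_j).
\]
The first two terms are nonpositive. The last is at most $-\beta(1-\lambda)T+C\zeta_k$, which proves \eqref{eq:Y}.

Suppose next that $\beta\le0$, and take $\lambda=0$. For a projector $\Pi$ of rank $k$, put $\zeta=1-\tr(S\Pi)$ and $\Delta=S-\Pi/k$. Then $\langle\Delta,\Pi\rangle=-\zeta$, so
\begin{equation}\label{eq:Delta}
k|S|^2-\tr(S\Pi)=k\langle\Delta,S\rangle=k|\Delta|^2-\zeta .
\end{equation}
Since $0\preceq\Sigma-\gamma_-^2S\preceq\nu\gamma_-^2S$, we have $|\Sigma-\gamma_-^2S|\le\nu\gamma_-^2|S|$ and $p\ge\gamma_-^2|S|^2$. Thus
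\[
kp-\tr(\Sigma\Pi)=k\langle\Delta,\Sigma\rangle
\ge\gamma_-^2\big(k|\Delta|^2-\zeta-k\nu|\Delta||S|\big)
\ge-\gamma_-^2\zeta-\tfrac14k\nu^2p .
\]
Averaging over $\Pi=\Pi_E$ and using \eqref{eq:LD},
\[
\cL D_k\lesssim\tfrac14kp\big(|\beta|\nu^2-2\theta_-(k-1)\big)+C\zeta_k .
\]
As $k\ge2$, \eqref{eq:theta} gives \eqref{eq:Y}.

Each drift inequality above has a strict margin, and \eqref{eq:LD} is continuous in $\beta$ uniformly in the state. The same test functions therefore work for nearby $\beta$, which proves local uniformity.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:spectrum}]
The value of $r$ follows from Theorem \ref{thm:stairs}. For (O), with $\pi=|S|^2$, we have $v=\pi$, $\beta p=b\pi$ and $\beta T_k=b(1-\zeta_k)$. By $(\mathrm S_r)$ and the Borel--Cantelli lemma, $\log(s_1/s_r)=o(\ell)$, so $D_r=o(\ell)$. By $(\mathrm C_r)$, $\limsup\zeta_k\le\epsilon$ for $k\ge r$.

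All limits in the rest of this proof hold up to $O(\eta^{1/6}+\epsilon)$. If $r\ge2$, then $br-\binom r2>0$. Lemma \ref{lem:prob}(a) and \eqref{eq:LD} show that the depth average of $\pi$ tends to $b/(br-\binom r2)=\bar\pi$. If $r=1$, the same conclusion follows from $1\ge\pi\ge\|S\|^2\ge(1-\zeta_1)^2$. Now \eqref{eq:Lw} and Lemmas \ref{lem:geom} and \ref{lem:prob}(a) give
\[
\frac1{\eta^2\ell}\sum_{i\le k}\log s_i\longrightarrow-b+\frac{\bar\pi}2k(d-k-1),\qquad k\ge r .
\]
Consecutive differences give $\lambda_k$ for $k>r$. The first $r$ exponents coincide, and dividing the case $k=r$ by $r$ gives $\bar\pi(d/2-1-b)$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:wedge} and Corollary \ref{cor:lbb}}

\begin{proof}[Proof of Theorem \ref{thm:wedge}]
Here $\beta$ is unbounded. We use the general drift formulas \eqref{eq:gen1}--\eqref{eq:gen2} and their notation, with constants independent of $\beta$.

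(i) Let $T'=\tr\Sigma_t$ and $T_k'=\int\tr(\Sigma_t\Pi_E)\,dE$. Lemma \ref{lem:moments}(b) gives $c\le T'\le C$ and
\[
T'-T_k'\le C\zeta_k+T'/(4d).
\]
For $k<d$, take $X_k=w_k/k-w_{k+1}/(k+1)$. By Lemma \ref{lem:geom}, $X_k\le\log(s_1/s_{k+1})+C$. On a set $\{X_k\ge R_\rho\}$ we thus have $\zeta_k\le2\epsilon_0$, and so $T'-T_k'\le T'/(2d)$. On this set,
\[
\cL X_k\le-\beta\Big(\frac{T_k'}k-\frac{T'}{k+1}\Big)+C\le-\frac{\beta T'}{2dk}+C\le-c\beta
\]
if $\beta_0$ is large. Also $\cL X_k\le C\beta$ everywhere, and $\beta\eta^2\le d\eta$. Apply Lemma \ref{lem:prob}(b) with $B=\beta$. Then $(\mathrm S_d)$ follows from
\[
\sum_{k<d}X_k=w_1-w_d/d\ge d^{-1}\log(s_1/s_d)-C.
\]
For $\delta=-\eta$ we have $\beta=d/\eta$, which is at least $\beta_0$ when $\eta_0$ is small.

(ii) Theorem \ref{thm:stairs} covers $-\beta_0\le\beta\le0$, so let $\beta\le-\beta_0$. By Lemma \ref{lem:moments}(b), $\Sigma_t=\phi^2S$ with $c\le\phi\le C$. Fix $k\ge2$ and a projector $\Pi$ of rank $k$, with $\zeta$ and $\Delta$ as in \eqref{eq:Delta}. The second-order part of $\cL D_k$ is the average over $\Pi=\Pi_E$ of $\E\mathcal R$, where
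\[
\mathcal R=-\frac k2\tr(\Delta\bar A\bar A^\top)-|\Pi\bar A_s\Pi|^2+\frac kn\sum_i(\hat y_i\bar A_s\hat y_i^\top)^2 .
\]
Let $e_i$ be a unit vector in the range of $\Pi$ closest to $\hat y_i$. Let $e_i'\perp e_i$ be another unit vector in that range. Then $n^{-1}\sum|e_i-\hat y_i|^2\le2\zeta$, and hence $kn^{-1}\sum e_i^\top e_i=\Pi+O(|\Delta|+\sqrt\zeta)$. Up to an error $C(|\Delta|+\sqrt\zeta)|\bar A|^2$, the quantity $\mathcal R$ therefore equals
\[
-\frac kn\sum_i\big(|e_i\bar A_s\Pi|^2-(e_i\bar A_se_i^\top)^2\big)\le-\frac kn\sum_i(e_i\bar A_se_i'^\top)^2 .
\]
Given $N$, the variance of $e_i\bar A_se_i'^\top$ is $\frac d4(|Ne_i^\top|^2+|Ne_i'^\top|^2)$.

Moreover, $\tr(S\,\E N^\top N)\ge c$ for all $|t|\le1$. For small $|t|$ this follows from Lemma \ref{lem:moments}(c). For the other $t$, it follows from $\E N^\top N\succeq(\E N)^\top\E N=t^4\phi^4S^2$ and $\tr S^3\ge d^{-2}$. Thus $\E\mathcal R\le-c+C(|\Delta|+\sqrt\zeta)$.

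By \eqref{eq:Delta}, the first-order part is $-|\beta|\phi^2(k|\Delta|^2-\zeta)$. Maximizing the sum over $|\Delta|$ and averaging over $E$ gives
\[
\cL D_k\le-c+C\big(|\beta|^{-1}+\sqrt{\zeta_k}+|\beta|\zeta_k+\eta+(1+|\beta|)\epsilon\big).
\]
For large $\beta_0$ and small $\eta_0,\epsilon_0$, this is at most $-c/2$ whenever $\zeta_k\le2\epsilon$. The downward induction from Theorem \ref{thm:stairs}(ii), with $Y=D_k$, now gives $(\mathrm C_1)$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:lbb}]
(i) Let $\chi_\ell$ be the product of the condition numbers of $W_\ell^Q$ and $W_\ell^V$. Then
\[
\chi_\ell^{-1}(s_d/s_1)^2\le\mathfrak c_\ell\le\chi_\ell(s_d/s_1)^2 .
\]
The law of $\chi_\ell$ depends on neither $\ell$ nor $n$, and $\E\log\chi_\ell<\infty$. For (O) this holds because $|t|<1$. For (G) and (X) it follows by applying \eqref{eq:cw} to the determinant. Hence $\log\chi_\ell=o(\ell)$ almost surely, and both claims follow.

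(ii) We argue as in \cite{raghunathan}. Let $\Gamma^\ell$ project onto the $r$ leading left singular vectors of $G_\ell$, and let $J_\ell$ be as in Lemma \ref{lem:J}. If $|e|=1$ and $e\Gamma^\ell=0$, then
\[
e^{-J_\ell}s_r(\ell)\,|e\Gamma^{\ell+1}|\le|eG_{\ell+1}|\le e^{J_\ell}s_{r+1}(\ell).
\]
Thus $\|\Gamma^{\ell+1}-\Gamma^\ell\|\le e^{2J_\ell}s_{r+1}/s_r$. This is exponentially small, because $J_\ell$ and $\log(s_1/s_r)$ are $o(\ell)$. So the leading spaces converge. The vector $\y_\ell z_\ell$ lies within $s_{r+1}|z_\ell|$ of the leading space and has norm at most $s_1|z_\ell|$, which gives the lower bound. The projection of $f$ onto the leading space is reached with $|z_\ell|\le\|f\|_h/s_r$, which gives equality.
\end{proof}

\subsection{Proof of Theorem \ref{thm:center}}\label{app:center}

\begin{proof}
Put $d'=d-1$, $\eta'=\eta\sqrt{d/d'}$ and $\delta'=\delta d/d'$, so that $-d'\delta'^3/\eta'^4=\beta$. Now $N=PNP$, and the weights enter only through
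\[
d\,W^\diamond P=d'(\eta'U'^\diamond+\delta'P).
\]
Here $U'^\diamond$ is a Gaussian map from $\R^d$ to $u^\perp$ with independent entries of variance $1/d'$. Restricting to $u^\perp$ proves (iii).

Since $Au^\top=0$, the vector $G_\ell u^\top$ is constant. Let $m_0$ be its norm, so that $s_1\ge m_0$. Under Assumption \ref{asp}, $m_0>0$. The proofs of Lemma \ref{lem:moments}(a),(c) apply with target space $u^\perp$. They give $\Sigma=g_{d'}^2PSP$ and $g_{d'}^4|S|^2\le v\le|S|^2$. They also show that $A/\eta'$ has, up to $O(|t|)$, the second moments of $ZP$, where $Z$ has centered uncorrelated entries of variance $v$. For a projector $\Pi$ of rank $k$,
\[
\E\tr(\Pi ZPZ^\top)=vkd',\qquad\E|\Pi(ZP)_s\Pi|^2=\tfrac v2(k+1)\big(k-|u\Pi|^2\big).
\]
Lemmas \ref{lem:J}, \ref{lem:geom} and \ref{lem:prob} are unchanged. Use $\eta'$ in the definition of $\cL$, and put $\mu=uSu^\top$ and $\mu_k=\int|u\Pi_E|^2dE$. The proof of Lemma \ref{lem:drift} gives, up to $O(\eta^{1/6}+\epsilon)$,
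\begin{equation}\label{eq:cen}
\cL w_k=-\beta T_k+\tfrac v2\big[k(d'-k-1)+(k+1)\mu_k\big],\qquad
\cL\psi=-\beta p+\tfrac v2(d-3+2\mu).
\end{equation}
In the notation of the proof of Lemma \ref{lem:geom}, every $e\in E$ has $|eG|\ge\sigma_Es_k|e|$ and $|eGu^\top|\le m_0|e|$. Together with the bound on row lengths in that lemma, this yields
\begin{equation}\label{eq:mu}
\mu\le\epsilon+m_0^2/(\rho s_1)^2,\qquad\mu_k\le\omega(m_0/s_k).
\end{equation}

(i) We have $p=g_{d'}^2|PSP|^2\le v/\theta_-$, so $\cL\psi\ge c$ in every state. Hence $s_1\ge e^{c'\eta^2\ell}$ and $\mu\le2\epsilon$ for all large $\ell$. Replacing $\Sigma$ by $g_{d'}^2S$ costs $O(\sqrt\mu)$. At large depth, \eqref{eq:LD} therefore holds with the present $\theta_\pm$, with $\nu=0$, with a further error $O(\sqrt\epsilon)$, and with the added term $\frac v2(k+1)\mu_k\ge0$. Consequently \eqref{eq:X} and \eqref{eq:Y} hold with $C(\mu_k+\sqrt\epsilon)$ added on the right.

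For the downward induction, choose $R$ so that $\mu_k\le\epsilon$ whenever $s_k\ge R$. At large depth, either $s_k\ge R$ and $\cL Y\le-c$, or
\[
Y\le\log(s_k/s_1)+C_\rho\le-c'\eta^2\ell+O(1).
\]
Lemma \ref{lem:prob}(a) gives $(\mathrm C_{k-1})$, as before.

For survival, suppose that $k<j$ and $\log(s_1/s_k)=o(\ell)$, which is trivial for $k=1$. Then $s_k\to\infty$, so $\mu_k\to0$. By \eqref{eq:X} and Lemma \ref{lem:prob}(a), $\limsup X_k/\ell\le0$. Since $D_k=o(\ell)$, we get $D_{k+1}\ge-o(\ell)$. Hence $\log(s_1/s_{k+1})=o(\ell)$.

(ii) The case $\beta\le0$ follows from (i), so let $\beta>0$. The hyperplane $H=\{e:eG_\ell u^\top=0\}$ does not depend on $\ell$. Define $w_k^0$ and $T_k^0$ by averaging only over $E\subset H$. For these subspaces $u\Pi_E=0$. Coupling them in a uniform flag shows that $T_k^0\ge T_{k-1}^0$. Formula \eqref{eq:cen} is derived separately for each $E$, so for $k=\lceil d/2\rceil$,
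\[
\cL(w_k^0-w_{k-1}^0)\lesssim\tfrac v2(d-1-2k)\le-c .
\]
By Lemmas \ref{lem:geom} and \ref{lem:prob}(a), applied to $G_\ell|_H$, the $k$-th singular value of this restriction decays exponentially. By interlacing, it is at least $s_{k+1}$. As $s_1\ge m_0>0$, $(\mathrm C_k)$ follows.
\end{proof}

\subsection{Auxiliary results}\label{app:aux}

Throughout this section, $|t|\le1$ and $\eta$ is small.

\begin{lemma}[moments of the normalized weights]\label{lem:moments}
For a unit vector $e$, let $\xi=eU$ and $m(e)=\E[(\xi+te)/|\xi+te|]$.
\begin{itemize}
\item[(a)] $m(e)=t\gamma(e)e+O(|t|^{3/2})$.
\item[(b)] For $t\ne0$, $m(e)=t(\phi e+z)$ with $c\le\phi\le C$ and $|z|\le\phi/(8\sqrt d)$. For (O) and (G), $z=0$ and $\phi$ does not depend on $e$.
\item[(c)] $\E N^\top N=(v/d)I+O(|t|)$. Up to $O(|t|)$, the second moments of $\bar A=A/\eta$ are those of a matrix with centered uncorrelated entries of variance $v$.
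\item[(d)] The bounds \eqref{eq:theta} hold, and $1-\frac1{2d}<g_d^2<1$.
\end{itemize}
\end{lemma}

\begin{proof}
In all three cases, the entries of $U$ are centered and uncorrelated with variance $1/d$. Its law is invariant under signed permutations of the columns.

For (X), the coordinates of $\xi$ are independent and log-concave. A log-concave density on $\R$ with variance $\sigma^2$ is at most $1/\sigma$ \cite[Lemma 5.5]{lv}. Hence $\Pr(|\xi-a|\le s)\le(Cs)^d$ for every $a$, with an absolute $C$. For $d\ge16$, it follows that
\begin{equation}\label{eq:neg}
\sup_{a,e}\E|\xi-a|^{-8}\le C,\qquad C\text{ absolute}.
\end{equation}
In particular, $\E|\xi|^{-3/2}\le C$ for all three laws, and $\frac12\le\gamma(e)\le C$.

(a) The remainder in the first-order expansion of $z\mapsto\hat z$ at $\xi$, with increment $te$, is at most $C\min(x,x^2)\le Cx^{3/2}$, where $x=|t|/|\xi|$. By symmetry, $\E\hat\xi=0$, and the mean derivative $\E[(I-\hat\xi^\top\hat\xi)/|\xi|]$ equals $\gamma(e)I$.

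(b) For (O) and (G), rotation invariance makes $m(e)$ a multiple of $e$, with a coefficient independent of $e$. The coefficient is odd and strictly increasing in $t$. Together with (a), this proves the claim.

For (X), put $r_\pm=|\xi\pm te|$ and $\phi=\E r_+^{-1}$. By Jensen's inequality and \eqref{eq:neg}, $2^{-1/2}\le\phi\le C$. Symmetrizing in $\xi$ gives
\[
z=t^{-1}\E[\xi/r_+]=-2\,\E\frac{(\xi\cdot e)\,\xi}{r_+r_-(r_++r_-)} .
\]
Every unit linear form of $\xi$ has $L^4$ norm $O(d^{-1/2})$. H\"older's inequality and \eqref{eq:neg} give $|z|\le C/d$ with an absolute $C$. This suffices for $d\ge d_0$.

(c) Let $N_0$ be $N$ at $t=0$. Both matrices have Frobenius norm at most one. Normalizing $\xi+te$ instead of $\xi$ changes the result by at most $2|t|/|\xi|$, so $\E|N-N_0|\le C|t|$. Column symmetry of $U^V$ makes $\E N_0^\top N_0$ a multiple of $I$. Independence of $U^K$ and $U^V$ gives $\E|N_0|^2=v$. Since $U^Q$ is independent of $N_0$, the entries of $d\,U^QN_0$ are centered and uncorrelated, with variance $d^2\cdot d^{-1}\cdot v/d=v$.

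(d) Note that $|S|^2=n^{-2}\sum_{i,j}(\hat y_i\cdot\hat y_j)^2$. For (O), $\gamma=1-1/d$ and $\kappa(e,e')=e\cdot e'$, which gives the claim.

For (G), the moments of the chi distribution give $\gamma=g_d$. Expand the odd map $\xi\mapsto\hat\xi$ in Hermite polynomials. With $s=e\cdot e'$, this gives $\kappa=\sum_{i\text{ odd}}a_is^i$, where $a_i\ge0$, $\sum a_i=1$ and $a_1=g_d^2$. Thus $g_d^2|s|\le|\kappa|\le|s|$, while $p=g_d^2|S|^2$. This bounds $v/p$.

Jensen's inequality gives $g_d<1$. The numbers $b_d=dg_d^2/(d-\frac12)$ tend to one, and
\[
\frac{b_{d+2}}{b_d}=\frac{(d+1)^2(d-\frac12)}{d^2(d+\frac32)}<1 .
\]
Hence $b_d>1$. For both (O) and (G), $\nu=0$.

For (X), all constants in this paragraph are absolute. Let $\xi'=e'U$. The variable $\xi\cdot\xi'-e\cdot e'$ is a sum of $d$ independent centered terms, each of $L^8$ norm $O(1/d)$. Its $L^8$ norm is therefore $O(d^{-1/2})$. Put $\chi=|\xi|^{-1}-1$, and define $\chi'$ likewise. We have
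\[
|\chi|\le\big||\xi|^2-1\big|\,|\xi|^{-1},\qquad
\big|\chi+\tfrac12(|\xi|^2-1)\big|\le C(|\xi|^2-1)^2(1+|\xi|^{-1}).
\]
By \eqref{eq:neg}, $\|\chi\|_{L^4}=O(d^{-1/2})$ and $\E\chi=O(1/d)$. Therefore $\gamma=1+O(1/d)$, $\nu=O(1/d)$, and
\[
\kappa(e,e')=\E[(\xi\cdot\xi')(1+\chi)(1+\chi')]=e\cdot e'+O(1/d).
\]
Hence $\sqrt v=|S|+O(1/d)$ and $p=|S|^2(1+O(1/d))$. Since $|S|\ge d^{-1/2}$, we obtain $v/p=1+O(d^{-1/2})$. Choose $C_0$ large, and then $d_0$ large.
\end{proof}

\begin{lemma}[increments]\label{lem:J}
Let $J=\log\max\{\|I+A\|,\|(I+A)^{-1}\|\}$, and let $\mathcal G$ be the event $\{\eta d(\|U^Q\|+1)\le\frac12\}$. There is $\alpha_0>0$ such that, in every state,
\[
\Pr(\mathcal G^c)\le C\eta^6,\qquad\E e^{4\alpha_0J}\le C,\qquad\E[J^2e^{\alpha_0J}]\le C\eta^2 .
\]
\end{lemma}

\begin{proof}
The first bound is Markov's inequality. On $\mathcal G$ we have $J\le2\|A\|\le2\eta d(\|U^Q\|+1)\le1$. For (O) and (X), $\mathcal G$ is certain when $\eta$ is small.

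For (G), we use the Carbery--Wright inequality \cite{cw}. It states that a nonzero polynomial $F$ of degree at most $d$ in a vector with a log-concave density satisfies
\begin{equation}\label{eq:cw}
\Pr\big(|F|\le s\,(\E F^2)^{1/2}\big)\le Cd\,s^{1/d}.
\end{equation}
Given $N$, the polynomial $F=\det(I+A)$ is affine in each row of $U^Q$. Its mean is therefore $\det(I+\eta dtN)\ge\frac12$. Since $\|(I+A)^{-1}\|\le\|I+A\|^{d-1}/|F|$, the second bound follows for small $\alpha_0$. The third follows by splitting over $\mathcal G$ and using the Cauchy--Schwarz inequality on its complement.
\end{proof}

\begin{lemma}[potentials and singular values]\label{lem:geom}
We have $w_k=\sum_{i\le k}\log s_i+O(1)$ and $\psi=\log s_1+O_\rho(1)$. Under Assumption \ref{asp}, $|y_i|\ge\rho s_1$ for all but $\epsilon n$ indices, and \eqref{eq:geom} holds.
\end{lemma}

\begin{proof}
Let $\Gamma$ project onto the $k$ leading left singular vectors of $G$. By the Cauchy--Binet formula,
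\[
|\det(\Gamma|_E)|\,s_1\cdots s_k\le\vol(G|_E)\le s_1\cdots s_k .
\]
The integral of $\log|\det(\Gamma|_E)|$ does not depend on $\Gamma$. It is finite, as one sees by realizing $E$ as the row space of a Gaussian matrix. Next, $n^{-1}\sum|y_i|^2=|G|^2$, so Jensen's inequality gives $\tau s_1\le e^\psi\le\sqrt{2d}\,s_1$.

If $a$ is a leading left singular vector of $G$, then $f=\mathbf xa^\top$ has $\|f\|_h=1$ and $|y_i|\ge s_1|f_i|$. Assumption \ref{asp} now gives the bound on row lengths.

Let $\sigma_E$ be the smallest singular value of $\Gamma|_E$. It is almost surely positive, and its law does not depend on $G$. For each row $x_i$ of $\mathbf x$, choose $e\in E$ with $e\Gamma=x_i\Gamma$. Then $|e|\le|x_i|/\sigma_E$, and
\[
\operatorname{dist}(y_i,EG)\le|(x_i-e)G|\le2s_{k+1}|x_i|/\sigma_E .
\]
Since $n^{-1}\sum|x_i|^2=d$, the bound on $\zeta_k$ follows with
\[
\omega(x)=\max_k\int\min\{1,4dx^2/\sigma_E^2\}\,dE .
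\]
By dominated convergence, $\omega(x)\to0$ as $x\to0$.
\end{proof}

\begin{lemma}[drift]\label{lem:drift}
Put $\Sigma_t=t^{-2}n^{-1}\sum_im(\hat y_i)^\top m(\hat y_i)$ and $\Sigma_0=\Sigma$. For a matrix $M$, put $M_s=(M+M^\top)/2$ and $q(\Pi,M)=\frac12\tr(\Pi MM^\top)-|\Pi M_s\Pi|^2$. With constants independent of $\beta$ and $\rho$,
\begin{align}
\cL w_k&=\int\big\{-\beta\tr(\Sigma_t\Pi_E)+\E q(\Pi_E,\bar A)\big\}\,dE+O(\eta),\label{eq:gen1}\\
\cL\psi&=-\beta\tr(\Sigma_tS)+\frac1n\sum_i\E q(\hat y_i^\top\hat y_i,\bar A)+O\big(\eta+(1+|\beta|)\epsilon\big).\label{eq:gen2}
\end{align}
For fixed $\beta$, \eqref{eq:Lw} and \eqref{eq:LD} hold up to $O(\eta^{1/6}+\epsilon)$.
\end{lemma}

\begin{proof}
By independence, $\E N=t^2\Sigma_t$ and $\E A=\eta dt^3\Sigma_t=-\eta^2\beta\Sigma_t$. Let the rows of $Z$ be an orthonormal basis of $EG$. On $\mathcal G$, the increment of $\log\vol(G|_E)$ is
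\[
\tfrac12\log\det\big(Z(I+A)(I+A)^\top Z^\top\big)=\tr(\Pi_EA)+q(\Pi_E,A)+O(|A|^3).
\]
The increment is always at most $kJ$ in absolute value. By Lemma \ref{lem:J} and the Cauchy--Schwarz inequality, $\mathcal G^c$ contributes $O(\eta^3)$ to the expectations of both the increment and its Taylor polynomial. This proves \eqref{eq:gen1}.

For $\psi$, let $Z_i$ be the matrix obtained by stacking $y_i$ on $\tau G$, and let $R_i=Z_i^\top Z_i/|Z_i|^2$. Then $\psi=n^{-1}\sum\log|Z_i|$. The increment of $\log|Z_i|$ is at most $J$ in absolute value, and on $\mathcal G$ it equals
\[
\tr(R_iA)+\tfrac12\tr(R_iAA^\top)-(\tr R_iA)^2+O(|A|^3).
\]
For a rank-one projector $R_i$, the quadratic part is $q(R_i,A)$. In general, $R_i$ is a convex combination of $\hat y_i^\top\hat y_i$ and $G^\top G/|G|^2$. If $|y_i|\ge\rho s_1$, the second weight is at most $\tau^2d/\rho^2=\epsilon$. By Lemma \ref{lem:geom}, $n^{-1}\sum|R_i-\hat y_i^\top\hat y_i|\le4\epsilon$. Take expectations first, and then replace $R_i$ by $\hat y_i^\top\hat y_i$. Since $|\E A|\le C|\beta|\eta^2$ and $\E|A|^2\le C\eta^2$, this gives \eqref{eq:gen2}.

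For fixed $\beta$, we have $|t|=O(\eta^{1/3})$. Lemma \ref{lem:moments}(a) gives $\Sigma_t=\Sigma+O(\eta^{1/6})$. For $\Pi$ of rank $k$, Lemma \ref{lem:moments}(c) gives
\[
\E q(\Pi,\bar A)=\tfrac12vkd-\tfrac12vk(k+1)+O(|t|).
\]
Substitution proves \eqref{eq:Lw}, and \eqref{eq:LD} follows by subtraction.
\end{proof}

\begin{lemma}[from drift to infinite depth]\label{lem:prob}
Let $X$ be a function of the state whose increments are at most $KJ$ in absolute value, such as a fixed linear combination of $\psi$ and the $w_k$. Write $X_\ell=X(\y_\ell)$.
\begin{itemize}
\item[(a)] Almost surely, $X_\ell=\eta^2\sum_{i<\ell}\cL X(\y_i)+o(\ell)$. Moreover, let $a\ge0$ and $c>0$. If for all large $\ell$ either $\cL X(\y_\ell)\le-c$ or $X_\ell\le-a\eta^2\ell+O(1)$, then $\limsup X_\ell/(\eta^2\ell)\le-\min(a,c)$.
\item[(b)] Let $1\le B\le\eta^{-2}$. Suppose that $\cL X\le CB$ everywhere and $\cL X\le-cB$ on $\{X\ge R\}$. Then $\sup_\ell\E e^{\alpha X_\ell}\le e^{\alpha X_0}+C'e^{\alpha R}$, where $\alpha,C'>0$ do not depend on $B$, $R$ or $\eta$.
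\end{itemize}
\end{lemma}

\begin{proof}
(a) By Lemma \ref{lem:J}, the martingale part of $X_\ell$ has increments with bounded second moments. It is therefore $o(\ell)$ almost surely, and so is its running maximum in absolute value. Let $\ell'\le\ell$ be the last time at which $\cL X>-c$, or zero if there is none. Then
\[
X_\ell\le X_{\ell'}-c\eta^2(\ell-\ell')+o(\ell),
\]
and $X_{\ell'}\le-a\eta^2\ell'+O(1)$. The second claim follows.

(b) The inequality $e^x\le1+x+x^2e^{|x|}$ and Lemma \ref{lem:J} give, for $\alpha\le\alpha_0/K$,
\[
\E[e^{\alpha(X_{\ell+1}-X_\ell)}\mid\y_\ell]\le1+\eta^2(\alpha\cL X+C\alpha^2).
\]
Choose $\alpha$ small, and put $a=c\alpha B\eta^2/2\in(0,1)$. Splitting according to whether $X_\ell\ge R$, we obtain
\[
\E e^{\alpha X_{\ell+1}}\le(1-a)\,\E e^{\alpha X_\ell}+C'a\,e^{\alpha R}.
\]
Iterating this inequality proves the claim.
\end{proof}

\end{document}
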